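# The Universality Class of One-third Time Scaling in a Softmax Head

Claude

*Autonomous unpublished manuscript*

## Abstract

The cross-entropy loss $L$ of a softmax head learning peaked distributions is believed to decay with training time $\tau$ as $\tau^{-1/3}$ for "generic" data. We determine what generic means for a linear head with fixed hidden states and a linear teacher. Take any distribution of hidden states satisfying a moment condition on their norm, and Lebesgue-almost any teacher. We prove that $\tau^{1/3}L$ converges under gradient flow, for hard labels and throughout the window $1\ll\tau\ll\beta^{*3}$ for a teacher at inverse temperature $\beta^*$. The limit is positive exactly when the gap between the teacher's top two logits has positive density at zero. No density, smoothness or alignment is assumed. For normalized hidden states and a Gaussian teacher, the universality class has critical dimension one. If the data have local dimension above one, the law holds with probability tending to one as the vocabulary grows. If they have local dimension below one, the loss is almost surely $o(\tau^{-1/3})$. In this setting, with hard labels and zero initialization, we also treat discrete data. Well-spread contexts obey the law in expectation over a long finite window, and randomly embedded contexts with frequencies $k^{-\alpha}$, $\alpha>1$, give the exponent $\alpha/(\alpha+2)$.

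## 1 Introduction

Most theories of neural scaling laws trace the exponent to the data: to feature frequencies (Hutter, 2021; Michaud et al., 2023), or to the dimension of a data manifold (Sharma & Kaplan, 2022). Liu et al. (2026a) proposed instead that softmax and cross-entropy fix the time exponent at $1/3$ when the targets are peaked, and they found this exponent in large language models (LLMs).

Their derivation makes two assumptions. The student stays proportional to the teacher, and the top logit gap has a continuous density that is positive at zero. They left the boundary of the resulting universality class open, and Liu & Gore (2026) raised the question again. It is a real question for language, because hidden states are images of discrete contexts and need not have any density.

> **Q: For which data is the one-third law true?**
> Can it be proved without regularity assumptions on the data? Where does it stop holding, and what replaces it?

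We answer this for the toy model of the language model head. The main obstacle is that irregular data have holes. A student might move its decision boundaries slightly into a hole and do much better than a rescaled teacher. We show that, for almost every teacher, such moves gain nothing at leading order.

> **Contributions** (linear head, linear teacher, fixed hidden states)
> - Under a moment condition alone, $\tau^{1/3}L$ has a limit under gradient flow for almost every teacher, and the limit is positive exactly when the gap density is.
> - For normalized data and Gaussian teachers, the universality class is decided by a single number $\theta\in[0,1]$. It equals $1$ above dimension one and $0$ below.
> - In the same setting with hard labels, a non-asymptotic comparison with the aligned student gives the scaling of discrete and Zipf-distributed contexts.

Section 2 defines the model. Sections 3 and 4 state the results and explain the ideas. Sections 5 and 6 discuss earlier work and limitations. All proofs are in the appendices.

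## 2 Toy Model

There are $n\ge2$ classes and the hidden dimension is $m\ge2$. We put $N=nm$. The hidden state $x$ has law $\mu$ on $\mathbb R^m\setminus\{0\}$, and $\langle\cdot\rangle$ averages over $x$. Norms and dot products of matrices are Frobenius. Our standing assumption is

$$\big\langle \|x\|+\|x\|^{-1-\gamma}\big\rangle<\infty\quad\text{for some }\gamma>0. \tag{M}$$

It holds for standard Gaussian inputs and for every distribution of normalized states.

The teacher $T\in\mathbb R^{n\times m}$ outputs $p(x)=\mathrm{Softmax}(\beta^*Tx)$, where $\beta^*=\infty$ means hard labels. For almost every $T$, the entries of $Tx$ are distinct for $\mu$-almost every $x$. We call such a $T$ *tie-free*. The student outputs $q(x)=\mathrm{Softmax}(Wx)$ and follows

$$\frac{dW}{d\tau}=-\nabla L(W),\qquad L(W)=\big\langle \mathrm{KL}(p\,\|\,q)\big\rangle .$$

The loss is convex and $C^1$, so the flow exists and is unique. We write $L(\tau)=L(W(\tau))$.

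> **Key concepts**
> - The *gap* $\Delta_T(x)$ is the largest entry of $Tx$ minus the second largest. When the limit exists, the *gap density* is $\rho(T)=\lim_{\epsilon\downarrow0}\mu(\Delta_T\le\epsilon)/\epsilon$. We set $c(T)=\frac{\pi^2}{12}\rho(T)$.
> - The *label cone* $\mathcal C$ consists of the matrices $U$ for which the teacher's top class maximizes $Ux$, for $\mu$-almost every $x$.

Let $\mathcal N$ be the space of matrices whose logits are almost surely all equal. Adding one of them changes no prediction. Let $T_0$ be the projection of $T$ onto $\mathcal N^\perp$.

We call $T$ *rigid* if $\mathcal C=\{aT:a\ge0\}+\mathcal N$, so that the labels determine the teacher up to scale. For example, $T$ is rigid if $\mu$ has full support, $m\ge3$, and the rows $t_i$ are in general position and are all vertices of their convex hull. Indeed, each edge $ij$ of the hull forces $u_i-u_j=a_{ij}(t_i-t_j)$ with $a_{ij}\geq0$ for $U\in\mathcal C$, and the triangular faces force all the $a_{ij}$ to agree.

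## 3 Toy Model Analysis

### 3.1 The law for arbitrary data

**Theorem 1.** *Assume (M). For Lebesgue-almost every $T$, the gap density $\rho(T)$ exists and is finite, and there is a matrix $U_*\in\mathcal C$ with the following properties.*

*(a) For every fixed initialization, as $\tau\to\infty$ with $\tau/\beta^{*3}\to0$ (in particular, for hard labels),*

$$\tau^{-1/3}W(\tau)\to U_*,\qquad \tau^{1/3}L(\tau)\to A:=\tfrac13\|U_*\|^2 .$$

*(b) $A>0$ if and only if $\rho(T)>0$.*

*(c) $A\le\big(c(T)^2\|T_0\|^2/3\big)^{1/3}$. If $T$ is rigid, equality holds and $U_*$ is a multiple of $T_0$.*

The expression in (c) is the prediction of the aligned student ansatz. Thus, when $\rho(T)>0$, the ansatz is asymptotically exact once the teacher is replaced by a matrix $U_*$ that fits the same labels. For a rigid teacher no replacement is needed.

> **Result 1: A limit law without regularity**
> Under (M), for almost every teacher, the loss in the window $1\ll\tau\ll\beta^{*3}$ is $(A+o(1))\tau^{-1/3}$. The coefficient is positive exactly when the gap density is.

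The proof has three steps.

1. The low-temperature expansion holds at almost every matrix, by Lebesgue's differentiation theorem. This alone is not enough, because training might seek out the exceptional matrices.
2. Students with small loss lie in a *section* of the convex function $U\mapsto\langle\max_i(Ux)_i\rangle$, that is, a set where this function is close to a linear minorant. Sections can be arbitrarily thin, but we show that they satisfy a covering lemma. Consequently, for almost every teacher, the exceptional matrices fill only a small fraction of each section. By convexity, any good student can be moved to a non-exceptional one at negligible cost.
3. The rescaled loss therefore has a limit, which is homogeneous of degree $-1$. Its gradient flow from the origin is self-similar with exponent $1/3$.

For rigid teachers, the same argument describes how the law ends.

**Theorem 2.** *Assume (M). For almost every $T$ that is rigid and has $c=c(T)>0$, every fixed initialization and every $s>0$, as $\beta^*\to\infty$,*

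$$\frac{W(s\beta^{*3})}{\beta^*}\to aT_0,\qquad \beta^*L(s\beta^{*3})\to c\,\frac{(1-a)^2}{a},$$

*where $a\in(0,1)$ solves $\operatorname{artanh}a-a=cs/\|T_0\|^2$.*

The crossover from a power law to exponential decay therefore has one shape, and the data set only its two scales.

The exponent also survives gradient noise.

**Corollary 3.** *Let $\|x\|=1$ and $\beta^*=\infty$. Run online SGD from $W_0=0$ with deterministic step sizes $0<\eta_t\le1/2$, and put $\tau_t=\sum_{r<t}\eta_r$. For almost every $T$ with $\rho(T)>0$, there are $k,k'>0$ such that, whenever $\tau_t\ge1$,*

$$\mathbb E L(W_t)\ge k\tau_t^{-1/3},\qquad \frac1{\tau_t}\sum_{r<t}\eta_r\,\mathbb E L(W_r)\le k'\tau_t^{-1/3}.$$

*Here the expectation is over the samples.*

### 3.2 The boundary of the universality class

It remains to decide when $\rho(T)>0$. From now on $\|x\|=1$, and $T$ has independent standard normal entries. The symbols $\mathbb E$ and $\mathbb P$ refer to $T$.

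Let $\rho_n\sim\sqrt{2\ln n}$ be the expected maximum of $n$ independent standard normals. Define

$$\theta(\mu)=\frac{\mathbb E\rho(T)}{\rho_2}\quad\text{for a two-class teacher.}$$

We also need the lower local dimension and the energy of the data,

$$d(x)=\liminf_{r\downarrow0}\frac{\ln\mu(B(x,r))}{\ln r},\qquad I=\iint\frac{\mu(dx)\,\mu(dx')}{\sin\angle(x,x')}.$$

**Theorem 4.** *Let $\mu$ be any probability measure on the unit sphere, and let $T$ be standard Gaussian.*

*(a) $\theta\in[0,1]$, and $\mathbb E\rho(T)=\theta\rho_n$ for every $n$. As $n\to\infty$, $\rho(T)/\rho_n\to\theta$ in $L^1$. Hence, if $\theta=0$, then $A=0$ almost surely for every $n$. If $\theta>0$, then $\mathbb P(A>0)\to1$.*

*(b) $\mu(d>1)\le\theta\le\mu(d\ge1)$.*

*(c) If $I<\infty$, then $\theta=1$, and for every $n$ and $m$,*

$$\operatorname{Var}\big(\rho(T)/\rho_n\big)\le I-1,\qquad \mathbb P(A>0)\ge 1/I .$$

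> **Result 2: The critical dimension is one**
> For normalized data and a Gaussian teacher, any positive mass of data of dimension above one gives the one-third law, with probability tending to one as the vocabulary grows. If all the data have dimension below one, the loss is almost surely $o(\tau^{-1/3})$.

A fractal of dimension $1.01$ thus lies in the same class as the uniform measure on a high-dimensional sphere. More than the exponent is shared. For all data of dimension above one, the coefficient $c(T)$ of the low-temperature expansion is asymptotic in probability to $\frac{\pi^2}{12}\sqrt{2\ln n}$.

Part (c) needs no large-vocabulary limit. When two independent hidden states are nearly orthogonal, in the sense that $I$ is close to $1$, the law holds for most teachers at every $n$.

## 4 Discrete Contexts

A finite or countable set of contexts has dimension zero, so $\theta=0$. For such data the one-third law can only describe a finite window of time. To locate this window we need a non-asymptotic statement.

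Define

$$g(W)=\Big\langle\ln\sum_ie^{(Wx)_i}-\max_i(Wx)_i\Big\rangle .$$

For hard labels, $g(\beta T)$ is the loss of the aligned student $\beta T$. Define also the energy at resolution $\epsilon$,

$$I_\epsilon=\iint\frac{\mu(dx)\,\mu(dx')}{\max\{\sin\angle(x,x'),\epsilon\}}.$$

**Theorem 5.** *Let $\|x\|=1$, $\beta^*=\infty$ and $W(0)=0$, and let $T$ be standard Gaussian.*

*(a) For every $\mu$, all $R,\lambda>0$ and all $0<\eta\le1$,*

$$\mathbb P\Big(\min_{\|W\|\le R}L(W)<\lambda\Big)\le\mathbb P\Big(g\big(R\sqrt N\,\eta^{-1}T\big)<\lambda\Big)+2\eta .$$

*(b) If $I_\epsilon\le J$, then*

$$k\tau^{-1/3}\le\mathbb EL(\tau)\le k'\tau^{-1/3}\qquad\text{for }1\le\tau\le k\epsilon^{-3}.$$

*Here $k>0$ depends only on $n,m,J$, and $k'$ only on $n,m$.*

*(c) Let $\mu=\sum_{j\ge1}\omega_j\delta_{x_j}$ with $\omega_j\propto j^{-\alpha}$ and $\alpha>1$. Let the $x_j$ be uniform on the sphere, independent of each other and of $T$. As $\tau\to\infty$, both $\tau^{\alpha/(\alpha+2)}L(\tau)$ and its reciprocal are bounded in probability.*

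Part (a) says that, in distribution, no student beats an aligned student whose norm is larger by a factor independent of the data. To prove it, we add a small multiple of the best student to the teacher. This map is injective and preserves volume, so it produces a nearly Gaussian teacher whose aligned student is at least as good.

To read part (b), take $K$ equally likely contexts drawn independently from a distribution of finite energy $I$. The mean of $I_{1/K}$ is at most $I+1$. The law therefore lasts until a time of order at least $K^3$.

> **Result 3: Where the data exponent takes over**
> In the setting of Theorem 5, well-spread discrete contexts obey the one-third law over a window cubic in their number. Randomly embedded power-law contexts have the data-dependent exponent $\alpha/(\alpha+2)$, which approaches $1/3$ at Zipf's value $\alpha=1$.

## 5 Related Works

The closest work is Liu et al. (2026a). The toy model, the role of the gap density and the aligned calculation are theirs. Kühn et al. (2026) give a boundary-layer analysis of online SGD for Gaussian inputs and an orthonormal teacher, in a permutation-symmetric thermodynamic limit. They obtain noise-dependent constants and the classification error, which we do not study. Liu et al. (2026b) extend the mechanism to attention using an aligned student, and Lee et al. (2026) compare optimizers. Our results concern a different direction: they remove the assumptions on the data and on alignment.

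Comparison with a rescaled separator under a *soft margin* condition is a standard route to upper bounds (Frei et al., 2021). The upper bounds in Corollary 3 and Theorem 5 follow it. With a positive margin, the limiting direction of gradient descent is known (Soudry et al., 2018; Ji et al., 2020). Whenever $\rho(T)>0$, our margin is zero.

Several tools have classical origins.

- The threshold at dimension one and its second-moment proof come from projection theory (Marstrand, 1954; Kaufman, 1968). Sliced measures are treated in Mattila (1995).
- Covering lemmas for sections are known under a doubling condition on the Monge–Ampère measure (Caffarelli & Gutiérrez, 1996). Lemma 7 needs no such condition. Its engulfing step is modeled on that of Macbeath regions (Ewald et al., 1970).
- Larman (1971) and Caravenna & Daneri (2010) proved related null-set statements about faces of convex sets and functions. Lemma 8 is a version of Larman's theorem.
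- Lemma 11 is a case of the stability theorem for convex gradient flows (Attouch, 1984).
- The injectivity argument for Theorem 5(a) is a discrete form of displacement interpolation (McCann, 1997).
- Lemma 12 resembles the Gaussian anti-concentration bounds of Chernozhukov et al. (2015).

## 6 Discussion

For a softmax head with a generic linear teacher, the two accounts of the time exponent describe different regimes. Above dimension one, softmax sets the exponent at $1/3$. Below dimension one, the loss falls faster and the exponent can depend on the data.

The results have limits. The hidden states are fixed, so feature learning and Adam are not covered. The teacher must be generic relative to the data, and a head trained jointly with its features could lie in the exceptional null set. Theorem 1 gives no rate of convergence, and the constants in Theorem 5(b) depend on $n$ and $m$. At dimension exactly one, $\theta$ still decides the class, but Theorem 4(b) does not determine its value.

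Finally, Theorem 1 gives $\|W\|^2/(3\tau L)\to1$ whenever $A>0$. In this model the asymptotic law always comes with a growing norm. The one-third scaling at nearly constant logit scale that Liu et al. (2026a) observe under weight decay is not explained here.

## References

- Attouch, H. (1984). *Variational Convergence for Functions and Operators.* Pitman.
- Caffarelli, L., Gutiérrez, C. (1996). Real analysis related to the Monge–Ampère equation. *Trans. AMS* 348.
- Caravenna, L., Daneri, S. (2010). The disintegration of the Lebesgue measure on the faces of a convex function. *J. Funct. Anal.* 258.
- Chernozhukov, V., Chetverikov, D., Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Relat. Fields* 162.
- Ewald, G., Larman, D., Rogers, C. (1970). The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika* 17.
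- Frei, S., Cao, Y., Gu, Q. (2021). Agnostic learning of halfspaces with gradient descent via soft margins. arXiv:2010.00539.
- Hutter, M. (2021). Learning curve theory. arXiv:2102.04074.
- Ji, Z., Dudík, M., Schapire, R., Telgarsky, M. (2020). Gradient descent follows the regularization path for general losses. arXiv:2006.11226.
- Kaufman, R. (1968). On Hausdorff dimension of projections. *Mathematika* 15.
- Kühn, M., Thelge, Y., Rosenow, B. (2026). A boundary-layer mechanism for one-third scaling in online softmax classification. arXiv:2605.22341.
- Larman, D. (1971). On a conjecture of Klee and Martin for convex bodies. *Proc. London Math. Soc.* 23.
- Lee, H., Basil, M., Liu, Y., Gore, J. (2026). Optimizer-dependent training dynamics converge to the same one-third optimal data scaling. arXiv:2609.37745.
- Liu, Y., Gore, J. (2026). Neural scaling universality: if exponents are fixed, time to understand coefficients. arXiv:2606.25008.
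- Liu, Y., Liu, Z., Pehlevan, C., Gore, J. (2026a). Universal one-third time scaling in learning peaked distributions. arXiv:2602.03685.
- Liu, Y., Kangaslahti, S., Gore, J. (2026b). Emergent one-third scaling law as attention tries to concentrate. arXiv:2609.32100.
- Marstrand, J. (1954). Some fundamental geometrical properties of plane sets of fractional dimensions. *Proc. London Math. Soc.* 4.
- Mattila, P. (1995). *Geometry of Sets and Measures in Euclidean Spaces.* Cambridge.
- McCann, R. (1997). A convexity principle for interacting gases. *Adv. Math.* 128.
- Michaud, E., Liu, Z., Girit, U., Tegmark, M. (2023). The quantization model of neural scaling. *NeurIPS*.
- Sharma, U., Kaplan, J. (2022). Scaling laws from the data manifold dimension. *JMLR* 23.
- Soudry, D., Hoffer, E., Nacson, M., Gunasekar, S., Srebro, N. (2018). The implicit bias of gradient descent on separable data. *JMLR* 19.

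## A Theoretical Analysis

### A.1 Decomposition of the loss

Put $\Phi(W)=\langle\max_i(Wx)_i\rangle$ and $M=\langle p\,x^\top\rangle$, and let $S$ be the mean entropy of $p$. Then

$$L=g+D-S,\qquad D(W)=\Phi(W)-M\cdot W\ge0 .$$

The function $D$ is convex and positively homogeneous. A subscript $\infty$ refers to hard labels. Thus $S_\infty=0$, and $\mathcal C=\{D_\infty=0\}$ is a closed convex cone.

Adding an element of $\mathcal C$ cannot lower the logit of the true label relative to any other logit. Hence

$$L_\infty(W+V)\le L_\infty(W)\qquad(V\in\mathcal C). \tag{1}$$

We write $c_\beta(U)=\beta g(\beta U)$. The symbol $|\cdot|$ denotes volume for sets and total mass for measures. The symbol $B_R$ denotes the closed ball of matrices of radius $R$.

### A.2 Low temperature expansion

Define measures on the unit sphere by

$$\int f\,d\nu_w^\epsilon=\frac1{2\epsilon}\big\langle f(x/\|x\|)\,\mathbf 1\{|w\cdot x|\le\epsilon\}\big\rangle .$$

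For a matrix $U$ with rows $u_i$, let $Q_{ij}$ be the open cone on which $u_i\cdot x$ and $u_j\cdot x$ exceed all other logits.

**Lemma 6.** *For almost every $w$, the measures $\nu_w^\epsilon$ converge weakly as $\epsilon\downarrow0$ to a finite measure $\nu_w$ supported on $w^\perp$. For almost every $U$,*

$$\rho(U)=2\sum_{i<j}\nu_{u_i-u_j}(Q_{ij}),\qquad \lim_{\beta\to\infty}c_\beta(U)=c(U). \tag{2}$$

*Proof.* Fix a continuous $f$ with $0\le f\le1$. By splitting $\mu$ into $m$ parts, we may assume that $|x_1|$ is the largest coordinate. Fix $w_2,\dots,w_m$. The condition $|w\cdot x|\le\epsilon$ then reads $|w_1-\zeta(x)|\le\epsilon b(x)$, where $b=1/|x_1|$ and $\zeta$ does not depend on $w_1$.

Fix $\lambda>1$. For $l\in\mathbb Z$, let $\kappa_l$ be the law of $\zeta$ weighted by $f\,\mathbf 1\{\lambda^l\le b<\lambda^{l+1}\}$. Let $\kappa_l'$ be its Lebesgue derivative and $\kappa_l^*$ its Hardy–Littlewood maximal function.

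By (M), $\lambda^l|\kappa_l|$ decays geometrically as $|l|\to\infty$. The weak $(1,1)$ inequality shows that $\lambda^l\kappa_l^*\le(\lambda^l|\kappa_l|)^{1/2}$ outside a set of length $O((\lambda^l|\kappa_l|)^{1/2})$. By Borel–Cantelli, $\sum_l\lambda^l\kappa_l^*(w_1)<\infty$ for almost every $w_1$.

Dominated convergence now places all limit points of $\int f\,d\nu_w^\epsilon$ between $\sum_l\lambda^l\kappa_l'(w_1)$ and $\lambda$ times this finite sum. Let $\lambda\downarrow1$ along a sequence and let $f$ range over a countable dense family. This proves weak convergence. The limit is supported on $w^\perp$ because (M) gives $\mu(\|x\|\le\epsilon)=o(\epsilon)$.

For $k\ne i,j$, Fubini's theorem in $u_k$ shows that $\nu_{u_i-u_j}$ gives no mass to $(u_i-u_k)^\perp$ or $(u_j-u_k)^\perp$, for almost every $U$. So it gives no mass to $\partial Q_{ij}$. For tie-free $U$ we have $\mu(\Delta_U\le\epsilon)=2\epsilon\sum_{i<j}\nu^\epsilon_{u_i-u_j}(Q_{ij})$, and the first formula follows.

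Let $\Delta'$ be the gap between the first and third logits, with $\Delta'=\infty$ if $n=2$. Fix $\delta>0$. If $\Delta'\le\epsilon$ and $\|x\|>\epsilon/\delta$, then some distinct $i,j,k$ satisfy $|(u_i-u_j)\cdot x|\le\epsilon$ and $|(u_i-u_k)\cdot x|\le\delta\|x\|$. Letting $\epsilon\to0$ and then $\delta\to0$ gives $\mu(\Delta'\le\epsilon)=o(\epsilon)$.

Finally,

$$0\le g(\beta U)-\big\langle\ln(1+e^{-\beta\Delta_U})\big\rangle\le n\big\langle e^{-\beta\Delta'}\big\rangle .$$

Integrate by parts, using $\mu(\Delta_U\le\epsilon)=O(\epsilon)$ for domination. This gives $c_\beta(U)\to\rho(U)\int_0^\infty\ln(1+e^{-t})\,dt=c(U)$. ∎

The function $f(\beta)=g(\beta T)$ is convex, so $\beta f(\beta)\to c(T)$ implies $-\beta^2f'(\beta)\to c(T)$. Direct differentiation gives $D(T)=-f'(\beta^*)$ and $S=f(\beta^*)+\beta^*D(T)$. Hence, as $\beta^*\to\infty$,

$$\beta^{*2}D(T)\to c(T),\qquad \beta^*S\to2c(T). \tag{3}$$

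### A.3 Typical teachers

A convex body $P\subset\mathbb R^N$ with centroid $z$ satisfies $z-P\subset N(P-z)$, by the Minkowski–Radon inequality. Its *core* $P^\delta=z+(1-\delta)(P-z)$ therefore satisfies

$$P-P\subset(N+1)(P-z),\qquad P^\delta+\frac{\delta}{N+1}(P-P)\subset P. \tag{4}$$

A *section* of height $h>0$ is a set $\{U\in B_R:\Phi(U)-M\cdot U\le h\}$, where $M$ is any matrix with $M\cdot U\le\Phi(U)$ for all $U$. Every section is a convex body.

**Lemma 7.** *Let $X\subset B_R$ be measurable and let $0<\epsilon<1$. The union of the interiors of all sections $P$ with $|P\cap X|>\epsilon|P|$ has volume at most $C(N,\epsilon)|X|$.*

*Proof.* By compactness it suffices to bound a finite union. Put $\delta=\epsilon/(2N)$. Then $|P\setminus P^\delta|\le\epsilon|P|/2$, so $|P^\delta\cap X|\ge\epsilon|P|/2$.

Go through the sections in order of decreasing height, and keep one if its core is disjoint from the cores already kept. The kept sections have total volume at most $2|X|/\epsilon$.

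Let $P'$ be discarded. Its core contains a point $Y$ of a kept section $P$ of height $h\ge h'$. Write $D$ and $D'$ for their defining functions, which differ by a linear function. For $V\in\frac\delta{N+1}(P'-P')$, (4) gives $Y\pm V\in P'$. Therefore

$$D(Y+V)+D(Y-V)=2D(Y)+D'(Y+V)+D'(Y-V)-2D'(Y)\le4h .$$

Since $D$ is nonnegative and homogeneous, $(Y\pm V)/4\in P$, and so $V\in2(P-P)$. Using (4) again,

$$P'\subset Y+(P'-P')\subset z+\Big(1+\frac{2(N+1)^2}{\delta}\Big)(P-z).$$

These dilates of the kept sections cover the whole union. ∎

**Lemma 8.** *For almost every $T$ there is $K<\infty$ such that $K\|U\|T-U\in\mathcal C$ for all $U\in\mathcal C$. In particular, $T$ lies in the relative interior $\operatorname{ri}\mathcal C$.*

*Proof.* Take nonzero points $x_1,x_2,\dots$ dense in the support of $\mu$. Almost every $T$ is tie-free and has no tie at any $x_j$. For such $T$, continuity shows that $U\in\mathcal C$ exactly when the teacher's label maximizes $Ux_j$ for every $j$.

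For each $k$, the labels of $x_1,\dots,x_k$ divide $B_1$, up to a null set, into finitely many convex bodies. A fraction $(1-\delta)^N$ of the teachers in $B_1$ lie in the core of their own cell. By Fatou's lemma, at least this fraction do so for infinitely many $k$.

The cell of $T$ contains $0$ and $\mathcal C\cap B_1$. For such a teacher and $U\in\mathcal C\cap B_1$, (4) places $T-\frac\delta{N+1}U$ in the cell for infinitely many $k$, and hence in $\mathcal C$. Let $\delta\downarrow0$ and use scale invariance. ∎

Call $T$ *typical* if it is tie-free, satisfies (2) and Lemma 8, and has the following property.

**(G)** For every integer $R>\|T\|$ and every $\epsilon>0$, there is a compact $G\subset B_R$ on which $c_\beta\to c$ uniformly, such that $|P\setminus G|\le\epsilon|P|$ for every section $P$ containing $T$ in its interior.

Almost every $T$ is typical. Indeed, Lemma 6 and Egorov's theorem provide compact sets $G$ of uniform convergence with $|B_R\setminus G|$ arbitrarily small. By Lemma 7, a given $G$ fails only for a set of teachers of volume at most $C(N,\epsilon)|B_R\setminus G|$. So the teachers for which every $G$ fails form a null set. It suffices to consider countably many pairs $(R,\epsilon)$.

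### A.4 The rescaled loss

Fix a typical $T$ and write $c=c(T)$. Define $\bar c=\limsup_{\beta\to\infty}c_\beta$ on $\mathcal C$, and $\bar c=\infty$ elsewhere.

On $\mathcal C$ we have $c_\beta(U)=\beta L_\infty(\beta U)$. Hence $\bar c$ is convex, homogeneous of degree $-1$, and invariant under $\mathcal N$. By (1), it does not increase when an element of $\mathcal C$ is added. It is finite on $\operatorname{ri}\mathcal C$, since there $U-\delta T\in\mathcal C$ for some $\delta>0$, which gives $\bar c(U)\le c/\delta$.

Let $E$ be the lower semicontinuous hull of $\bar c$. It agrees with $\bar c$ on $\operatorname{ri}\mathcal C$. By Lemma 8 and (1),

$$E(T)=c,\qquad E(U)\ge\frac{c}{K\|U\|}. \tag{5}$$

For $c>0$, the second bound includes $E(0)=\infty$.

Take sequences $\beta_j\to\infty$ and $\beta_j^*\in(0,\infty]$. Let $L_j,D_j,S_j$ belong to the teacher at inverse temperature $\beta_j^*$. The rescaled loss is

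$$F_j(U)=\beta_jL_j(\beta_jU)=c_{\beta_j}(U)+\beta_j^2D_j(U)-\beta_jS_j .$$

It is convex and nonnegative. We consider two cases.

- **Case I.** $\beta_j/\beta_j^*\to0$. Put $F=E$.
- **Case II.** $\beta_j=\beta_j^*$, the teacher is rigid, and $c>0$. Put $F=c(1-a)^2/a$ on $aT+\mathcal N$ for $a>0$, and $F=\infty$ elsewhere.

By (3), the pair $(\beta_j^2D_j(T),\beta_jS_j)$ tends to $(0,0)$ in Case I and to $(c,2c)$ in Case II.

**Lemma 9.** *Suppose $U_j\to U$ and $\beta_j^2D_j(U_j)$ is bounded. There is a constant $C$ such that, for every $\delta\in(0,1)$, along a subsequence there are matrices $Z_j$ with*

$$c_{\beta_j}(Z_j)+\beta_j^2D_j(Z_j)\le C,\qquad U_j':=(1-\delta)U_j+\delta Z_j\to U'\in\mathcal C,$$

$$\|U'-U\|\le C\delta,\qquad c_{\beta_j}(U_j')\to\bar c(U')<\infty .$$

*Proof.* Choose $R$ and $b$ so large that each section $P_j=\{V\in B_R:\beta_j^2D_j(V)\le b\}$ contains $U_j$ and has $T$ in its interior. Let $G_0$ and $G$ be given by (G), with $\epsilon=1/2$ and $\epsilon=\delta^N/4$ respectively.

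For large $j$, the function $c_{\beta_j}+\beta_j^2D_j$ is bounded on $P_j\cap G_0$ by a constant independent of $\delta$. The set $(1-\delta)U_j+\delta(P_j\cap G_0)$ lies in $P_j$ and has volume at least $\delta^N|P_j|/2$. It therefore contains a point $U_j'$ of $G$.

Pass to a subsequence with $U_j'\to U'\in G$. Then $\|U'-U\|\le2R\delta$. Since $D_j(U_j')\to0$ and $D_j\to D_\infty$ locally uniformly, we have $U'\in\mathcal C$. Uniform convergence on $G$ and continuity of each $c_\beta$ give $c_{\beta_j}(U_j')\to c(U')=\bar c(U')$. ∎

**Lemma 10.** *In both cases:*

*(i) $\liminf F_j(U_j)\ge F(U)$ whenever $U_j\to U$.*

*(ii) $\limsup F_j(Z)\le F(Z)$ for every $Z\in\operatorname{ri}\mathcal C$.*

*Proof.* On $\mathcal C$, the function $D_j$ is linear and nonnegative. Lemma 8 then gives $D_j(Z)\le K\|Z\|D_j(T)$. This proves (ii) in Case I. In Case II, (3) gives $F_j(aT)\to c/a+ac-2c$, which proves (ii) there too.

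For (i), pass to a subsequence along which $F_j(U_j)$ tends to a finite limit $\ell$. Apply Lemma 9. Convexity gives $\limsup F_j(U_j')\le\ell+C\delta$. It suffices to show that

$$F(U')\le\liminf F_j(U_j'), \tag{6}$$

because we can then let $\delta\to0$ and use the lower semicontinuity of $F$.

In Case I, (6) follows from $E\le\bar c$ and $D_j\ge0$.

In Case II, we first claim that $\liminf\beta_j^2D_j(V_j)\ge c$ whenever $V_j$ converges to a point of $T+\mathcal N$. Suppose $\beta_j^2D_j(V_j)\to\ell'<\infty$ along a subsequence, and apply Lemma 9 to $V_j$. The perturbed points converge to a point of $a'T+\mathcal N$ with $a'=1+O(\delta)$. Since $F_j\ge0$ at these points and $D_j$ is convex,

$$0\le c/a'+\ell'+C\delta-2c .$$

Letting $\delta\to0$ proves the claim.

Now $U'\in aT+\mathcal N$, and $a>0$ because $\bar c(U')<\infty$. Apply the claim to $U_j'/a$. This gives $\liminf F_j(U_j')\ge c/a+ac-2c=F(U')$, which is (6). ∎

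### A.5 Gradient flow

**Lemma 11.** *Let $U_j(s)$ be the gradient flow of $F_j$, with $U_j(0)\to0$. Let $U$ be continuous on $[0,\infty)$ and $C^1$ on $(0,\infty)$, with $U(0)=0$ and $-\dot U\in\partial F(U)$. Then, for every $s>0$,*

$$U_j(s)\to U(s),\qquad F_j(U_j(s))\to F(U(s)).$$

*Proof.* Convexity gives, for every $Z$,

$$\frac{d}{ds}\,\frac12\|U_j-Z\|^2\le F_j(Z)-F_j(U_j). \tag{7}$$

Take $Z\in\operatorname{ri}\mathcal C$. By Lemma 10(ii), both $U_j(s)$ and $sF_j(U_j(s))$ are bounded on bounded intervals, uniformly in large $j$. The speed of a convex gradient flow does not increase, and its square integrates over $[s/2,s]$ to at most $F_j(U_j(s/2))$. So the speed at time $s$ is at most some $C(s)$.

Every subsequence therefore has a further subsequence converging locally uniformly on $(0,\infty)$ to a locally Lipschitz curve $\tilde U$. By Lemma 10 and Fatou's lemma, $\tilde U$ satisfies the integrated form of (7) for $F$, with any $Z\in\operatorname{ri}\mathcal C$. This extends to all $Z$, because a closed convex function is continuous along segments from its relative interior. Hence $-\frac{d}{ds}\tilde U\in\partial F(\tilde U)$ almost everywhere.

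Inequality (7) also gives $\limsup_{s\downarrow0}\|\tilde U(s)-Z\|\le\|Z\|$, and $Z$ can be arbitrarily small. So $\tilde U(0+)=0$. Monotonicity of $\partial F$ now gives $\tilde U=U$.

Finally, $F_j(U_j(s))\le F_j(Z)+C(s)\|U_j(s)-Z\|$. Let $j\to\infty$, and then let $Z\to U(s)$ along a segment in $\operatorname{ri}\mathcal C$. Together with Lemma 10(i), this proves convergence of the values. ∎

**Proof of Theorem 1.** The curve $U_j(s)=W(\beta_j^3s)/\beta_j$ is the gradient flow of $F_j$. For a sequence $(\tau_j,\beta_j^*)$ as in the theorem, take $\beta_j=\tau_j^{1/3}$. This is Case I.

Let $U_*$ be the unique minimizer of $E(U)+\|U\|^2/6$. Then $-U_*/3\in\partial E(U_*)$. Since $\partial E(\lambda U)=\lambda^{-2}\partial E(U)$, the curve $U(s)=s^{1/3}U_*$ satisfies the hypotheses of Lemma 11. Optimality along the ray through $U_*$ gives $E(U_*)=\|U_*\|^2/3$. Evaluating at $s=1$ proves (a).

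The minimum value is $3A/2$. Minimizing only over the ray $aT_0$ gives $\frac32(c^2\|T_0\|^2/3)^{1/3}$, which proves the inequality in (c). If $T$ is rigid, the minimizer lies on this ray, so equality holds.

For (b), $c=0$ forces $A=0$ by (c), while $c>0$ forces $A>0$ by (5). ∎

**Proof of Theorem 2.** Use Case II. The curve $U=a(s)T_0$ is the required flow when $\|T_0\|^2\dot a=c(a^{-2}-1)$ and $a(0)=0$. This equation integrates to $\operatorname{artanh}a-a=cs/\|T_0\|^2$. Apply Lemma 11. ∎

**Proof of Corollary 3.** Apply Lemma 10(i) with $\beta_j=\|W_j\|$, together with (5). This gives $\liminf_{\|W\|\to\infty}\|W\|L(W)>0$. Since $L$ is positive and continuous, $L(W)\ge k_0/(1+\|W\|)$ for some $k_0>0$.

The loss $\ell$ of a single sample with label $y$ satisfies $\|\nabla\ell\|^2\le2(1-q_y)^2\le2\ell$. Expand $\|W_{r+1}-Z\|^2$, use convexity and $\eta_r\le1/2$, and sum over $r$:

$$\mathbb E\|W_t-Z\|^2+\sum_{r<t}\eta_r\,\mathbb EL(W_r)\le\|Z\|^2+2\tau_tL(Z).$$

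With $Z=\tau_t^{1/3}T$, the right side is $O(\tau_t^{2/3})$ by (2). This proves the upper bound and shows that $\mathbb E\|W_t\|=O(\tau_t^{1/3})$. Jensen's inequality then gives the lower bound. ∎

## B Random Teachers

Let $\varphi$ and $\Psi$ be the standard normal density and distribution function. Let $\xi$ be standard normal in $\mathbb R^n$. For a vector $y$, let $\Delta(y)$ be the gap between its two largest entries.

**Lemma 12.** *For $b\in\mathbb R^n$, $\sigma>0$ and $t=\epsilon/\sigma$,*

$$\mathbb P\big(\Delta(b+\sigma\xi)\le\epsilon\big)\le\min\{1,\rho_nt+t^2/2\}\le(\rho_n+1)t .$$

*Moreover, $\pi_\epsilon:=\mathbb P(\Delta(\xi)\le\epsilon)\sim\rho_n\epsilon$ as $\epsilon\downarrow0$.*

*Proof.* Class $i$ wins by more than $\epsilon$ exactly when it still wins after $t$ is subtracted from $\xi_i$. Let $i^*$ be the winning class. Shifting the Gaussian and summing over $i$ gives

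$$\mathbb P(\Delta>\epsilon)=\mathbb E\,e^{-t\xi_{i^*}-t^2/2}\ge1-t\rho_n-t^2/2 .$$

For $b=0$ we have $\xi_{i^*}=\max_i\xi_i$. Differentiating at $t=0$ gives the last claim. ∎

Put $Y_\epsilon=\mu(\Delta_T\le\epsilon)$, so that $\mathbb EY_\epsilon=\pi_\epsilon$. Given $Tx$, the vector $Tx'$ is Gaussian with covariance $\sigma^2$ times the identity, where $\sigma=\sin\angle(x,x')$. Hence

$$\mathbb EY_\epsilon^2\le\pi_\epsilon\iint\min\Big\{1,\frac{\rho_n\epsilon}{\sigma}+\frac{\epsilon^2}{2\sigma^2}\Big\}\,d\mu\,d\mu\le(\rho_n+1)\,\pi_\epsilon\,\epsilon\, I_\epsilon . \tag{8}$$

**Proof of Theorem 4.**

*The mean.* Let $w=t_1-t_2$ and $v=(t_1+t_2)/2$, which are independent. By (2), $\theta=2\sqrt\pi\,\mathbb E|\nu_w|$. Applying Fatou's lemma to $\nu_w^\epsilon$ gives two inequalities between measures:

$$2\sqrt\pi\,\mathbb E\nu_w\le\mu,\qquad \mathbb E[\nu_w\mid t_1]\le\varphi(t_1\cdot x)\,\mu(dx). \tag{9}$$

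In particular, $\theta\le1$.

For $x\perp w$, the first two logits both equal $v\cdot x$, which has density $2\sqrt\pi\varphi^2$. So (2) and an integration by parts give

$$\mathbb E\rho(T)=\theta\,n(n-1)\int\varphi^2\Psi^{n-2}=\theta\rho_n. \tag{10}$$

*Part (c).* If $I<\infty$, dominated convergence in (8) gives $\limsup_{\epsilon\downarrow0}\mathbb E(Y_\epsilon/\epsilon)^2\le\rho_n^2I$. So $Y_\epsilon/\epsilon$ is uniformly integrable. It follows that $\mathbb E\rho=\rho_n$ and $\mathbb E\rho^2\le\rho_n^2I$. Cauchy–Schwarz gives $\mathbb P(\rho>0)\ge1/I$, and Theorem 1(b) applies.

*Part (b).* Extend $\theta$ linearly to finite measures. It is additive and bounded by the total mass, so it is countably additive.

The set $\{d>1\}$ is a countable disjoint union of Borel sets, each contained in a small cap and satisfying $\mu(B(x,r))\le Cr^t$ for some $C$ and $t>1$. The restriction of $\mu$ to each piece has finite energy. By (c), it contributes its full mass to $\theta$.

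For $t<1$, the $5r$-covering lemma shows that $\{d<t\}$ has finite $t$-dimensional Hausdorff measure. So $\{d<1\}$ has zero length, and up to a $\mu$-null set it is a countable disjoint union of compact sets of zero length. The hyperplane $w^\perp$ meets a cap of radius $r$ with probability $O(r)$. It therefore almost surely misses each of these compact sets, and they contribute nothing to $\theta$.

*The limit in (a).* Atoms contribute nothing to $\nu_w$ for almost every $w$. We may therefore assume that $\mu$ has no atoms. Fix $H>0$, and put

$$\tilde\nu_w=\nu_w\mathbf 1\{|\nu_w|\le H\},\qquad \mu_H=2\sqrt\pi\,\mathbb E\tilde\nu_w\le\mu,\qquad Z=2\sum_{i<j}\tilde\nu_{t_i-t_j}(Q_{ij}).$$

As in (10), $\mathbb EZ=\theta_H\rho_n$, where $\theta_H=|\mu_H|$ increases to $\theta$ as $H\to\infty$. Also $\mathbb E|\rho-Z|=(\theta-\theta_H)\rho_n$. It therefore suffices to prove

$$\limsup_{n\to\infty}\mathbb EZ^2/\rho_n^2\le\theta_H^2 .$$

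Use the variable $u=n(1-\Psi(y))$. Standard Gaussian tail estimates give $n\varphi(y)\le C\rho_n(1+u)$, and $n\varphi(y)/\rho_n\to u$ for fixed $u>0$.

Let $\Psi_r$ be the distribution function of a standard normal pair with correlation $r=x\cdot x'$. For $n\ge8$,

$$\Psi_r(y,y')^{n-4}\le\big(\Psi(y)\Psi(y')\big)^{(n-4)/2}\le e^{-(u+u')/4}. \tag{11}$$

For $\mu\otimes\mu$-almost every pair we have $r<1$. The average of the two normal variables then has variance less than one. Their images $u,u'$ therefore satisfy $n\,\mathbb P(u\le b,\,u'\le b)\to0$ for each fixed $b$. Consequently $\Psi_r(y,y')^{n-4}\to e^{-u-u'}$ for fixed $u,u'$.

Now expand $Z^2$ into three kinds of terms.

*Equal pairs of classes* contribute at most $2H\,\mathbb EZ=o(\rho_n^2)$.

*Disjoint pairs.* Keep only the constraints imposed by the other $n-4$ classes. These terms contribute at most

$$\iint\mu_H(dx)\,\mu_H(dx')\int_0^n\!\!\int_0^n n\varphi(y)\;n\varphi(y')\;\Psi_r(y,y')^{n-4}\,du\,du' .$$

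After division by $\rho_n^2$, dominated convergence gives the limit $\theta_H^2\big(\int_0^\infty ue^{-u}du\big)^2=\theta_H^2$.

*Pairs sharing one class*, say $12$ and $13$. There are at most $n^3$ such terms. Put $y=t_1\cdot x$ and $y'=t_1\cdot x'$. Average over $t_4,\dots,t_n$ using (11), and then over $t_2$ and $t_3$ using (9). These terms contribute at most

$$4n^3\iint\mathbb E\big[\varphi(y)\varphi(y')e^{-(u+u')/4}\big]\,d\mu\,d\mu\le C\rho_n^2\iint n\,\mathbb E\,e^{-(u+u')/8}\,d\mu\,d\mu .$$

Each of $u,u'$ is uniform on $[0,n]$, so the last integrand is at most $8$. For every $b$, it is also at most $n\,\mathbb P(u\le b,u'\le b)+16e^{-b/8}$. It thus tends to zero for $r<1$, and these terms contribute $o(\rho_n^2)$.

This proves the $L^1$ limit. The statements about $A$ follow from Theorem 1(b). ∎

## C Finite Times

**Proof of Theorem 5(a).** Write $L_T,D_T,M_T$ for the hard-label quantities of a tie-free teacher $T$. Put $\beta=R\sqrt N/\eta$. Take finitely many points $W_1,\dots,W_K\in B_R$. Let $k(T)$ be the smallest index minimizing $L_T(W_k)$, and define

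$$\Theta(T)=T+W_{k(T)}/\beta .$$

We claim that $\Theta$ is injective on tie-free teachers. The loss $L_T(W)$ equals a function independent of $T$, minus $M_T\cdot W$. Optimality therefore gives

$$(M_T-M_{T'})\cdot(W_{k(T)}-W_{k(T')})\ge0 .$$

We also have

$$(M_T-M_{T'})\cdot(T-T')=D_T(T')+D_{T'}(T)\ge0 .$$

If $\Theta(T)=\Theta(T')$, both expressions vanish. Then $D_T(T')=0$, so the two teachers give the same labels almost surely. Hence $k(T)=k(T')$, and so $T=T'$.

Let $X=\{T:\min_kL_T(W_k)<\lambda\}$. For $T\in X$, (1) gives

$$g(\beta\Theta(T))\le L_T(\beta T+W_{k(T)})\le L_T(W_{k(T)})<\lambda .$$

The map $\Theta$ is an injective piecewise translation by vectors of norm at most $\eta/\sqrt N$. Comparing Gaussian densities,

$$\mathbb P\big(\Theta(X)\big)\ge\mathbb E\Big[\mathbf 1_X\Big(1-\frac{\eta\|T\|}{\sqrt N}-\frac{\eta^2}{2N}\Big)\Big]\ge\mathbb P(X)-2\eta .$$

Thus $\mathbb P(X)\le\mathbb P(g(\beta T)<\lambda)+2\eta$. Let the finite set increase to a dense subset of $B_R$. ∎

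For the remaining parts, integrate (7) for the unscaled loss, with $Z=\beta T$. Writing $B=\beta^2\|T\|^2+2\tau g(\beta T)$, we obtain

$$L(\tau)\le\frac{B}{2\tau},\qquad \|W(\tau)\|\le2\sqrt B. \tag{12}$$

**Proof of Theorem 5(b).** Lemma 12 gives $\mathbb Eg(\beta T)\le n\,\mathbb Ee^{-\beta\Delta(\xi)}\le n(\rho_n+1)/\beta$. With $\beta=\tau^{1/3}$, we get $\mathbb EB\le C\tau^{2/3}$. This proves the upper bound.

For $t\le1$ we have $\pi_t\ge k_nt$ for some $k_n>0$. For $\epsilon\le t\le1$ we also have $I_t\le J$. By (8) and the Paley–Zygmund inequality,

$$\mathbb P(Y_t\ge k_nt/2)\ge\frac{k_n}{4(\rho_n+1)J}=:4\eta .$$

On this event, $g(T/t)\ge\lambda:=\ln(1+e^{-1})\,k_nt/2$.

By (12), we can choose $C_1\ge1$ so that $\|W(\tau)\|\le R:=C_1\tau^{1/3}$ with probability at least $1-\eta$. Take $t=\eta/(R\sqrt N)$. It lies in $[\epsilon,1]$ when $1\le\tau\le k\epsilon^{-3}$ and $k$ is small enough. Part (a) then gives

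$$\mathbb P(L(\tau)\ge\lambda)\ge4\eta-2\eta-\eta=\eta .$$

Since $\lambda$ is a fixed multiple of $\tau^{-1/3}$, the lower bound follows. ∎

**Proof of Theorem 5(c).** We first show that $g(\beta T)$ is of exact order $\beta^{-\alpha}$ in probability.

We have $g(\beta T)\le\sum_jn\omega_je^{-\beta\Delta_T(x_j)}$. Lemma 12 gives

$$\mathbb E\min\{g(\beta T),\lambda\}\le\frac C\beta\int_0^\lambda\sum_j\ln_+\frac{n\omega_j}{t}\,dt\le\frac{C'}\beta\lambda^{1-1/\alpha}.$$

So $\mathbb P(g(\beta T)\ge\lambda)\le C'\lambda^{-1/\alpha}/\beta$, which is the upper bound.

For the lower bound, fix $T$ with distinct rows. The Lipschitz function $\Delta_T$ vanishes on a relatively open piece of a hyperplane, namely the normal cone of an edge of the convex hull of the rows. A uniform $x$ therefore has $\Delta_T(x)\le1/\beta$ with probability at least $k(T)/\beta$, for all $\beta\ge1$ and some $k(T)>0$.

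With probability at least $1-\mathbb Ee^{-Hk(T)}$, one of the first $\lceil H\beta\rceil$ contexts has such a gap. This probability tends to one as $H\to\infty$. On that event, $g(\beta T)$ is at least a constant times $(H\beta)^{-\alpha}$.

Now take $\beta=\tau^{1/(\alpha+2)}$ in (12). Then $B=O(\beta^2)$ in probability. Hence $L(\tau)=O(\beta^{-\alpha})$ and $\|W(\tau)\|=O(\beta)$ in probability.

Finally, apply part (a) conditionally on the contexts, with $R$ a large multiple of $\beta$ and $\eta$ small, and average over the contexts. The lower bound on $g$ then shows that $\beta^{\alpha}L(\tau)$ is bounded away from zero in probability. ∎
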